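# The relaxed Halpern algorithm for projection onto level sets of weakly convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper concerns the computation of a nearest point to $u$ in a nonempty set $C=\bigcap_{i=1}^m\{x\in H:c_i(x)\le0\}$, where $H$ is a real Hilbert space and each $c_i+\frac{\rho_i}{2}\|\cdot\|^2$ is convex and bounded on bounded sets. For convex $c_i$, He, Zhao and Luo proved that a Halpern iteration with cyclic subgradient projections converges strongly to $P_Cu$ whenever its weights satisfy $\lambda_n\to0$ and $\sum\lambda_n=\infty$. We prove the same conclusion for the same iteration without convexity of the $c_i$ or of $C$, provided that $u$ and the initial point lie in a closed ball $B(w,r)$ with $c_i(w)+\frac{\rho_i}{2}r^2\le0$ for all $i$. In the convex case this is no restriction. No error bound is assumed, and the iteration does not use $\rho_i$, $w$ or $r$. For this class of systems the ball cannot be enlarged. We also treat exact projections. A further theorem covers prox-regular sets $C$ under an error bound and a nondegeneracy condition, for small weights and nearly feasible initial points within a sharp distance of $u$.

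**MSC:** 47J25; 49J52; 65K05; 90C26

**Keywords:** projection; Halpern iteration; weakly convex function; prox-regular set; strong convergence

## 1 Introduction

Let $H$ be a real Hilbert space, let $u\in H$, and let

$$C=\bigcap_{i=1}^m C^i\neq\emptyset,\qquad C^i=\{x\in H:c_i(x)\le0\}.$$

When $u$ has exactly one nearest point in $C$, we denote it by $P_Cu$. This always happens if $C$ is closed and convex. Otherwise both existence and uniqueness can fail.

For convex sets, the iteration of Halpern [1], as developed by Wittmann [2] and Bauschke [3], finds $P_Cu$ from the projections onto the sets $C^i$. Following Fukushima [4], He, Zhao and Luo [5] replaced these sets by half-spaces $C_n^i$ obtained by linearizing the $c_i$:

$$x^{n+1}=\lambda_nu+(1-\lambda_n)P_{C_n^m}\cdots P_{C_n^1}x^n. \tag{1.1}$$

Their main theorem gives $x^n\to P_Cu$ if the $c_i$ are convex and subdifferentiable, their subdifferentials are bounded on bounded sets, and

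$$\lambda_n\in(0,1),\qquad \lambda_n\to0,\qquad \sum_n\lambda_n=\infty. \tag{1.2}$$

Later work covers variational inequalities, general quasi-nonexpansive operators and intermittent controls [6, 7], rates under Hölder error bounds [8], and randomly activated constraints in the related method of Haugazeau [9]. In all these results $C$ is convex. This is unavoidable in that framework, since the fixed point set of a quasi-nonexpansive operator is convex.

The closest nonconvex results known to us have weaker conclusions. Alternating projections under a transversality condition [10], and subgradient projections for a sharp weakly convex function [11], converge locally to some feasible point. Methods for optimization with weakly convex constraints [12–15] allow general objectives, but find approximately stationary points.

Our aim is to show that (1.1) itself finds the globally nearest point for a class of nonconvex systems that contains all the convex ones in [5]. Suppose that each $c_i+\frac{\rho_i}{2}\|\cdot\|^2$ is convex and bounded on bounded sets, and that some $w\in H$ and $r\ge0$ satisfy

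$$c_i(w)+\frac{\rho_i}{2}r^2\le0,\qquad i=1,\dots,m. \tag{S}$$

We prove that if $\|u-w\|\le r$ and $\|x^0-w\|\le r$, then $P_Cu$ exists and (1.1) converges strongly to it for all weights satisfying (1.2). For $x^0=u$, it therefore suffices that the convex system

$$c_i(x)+\frac{\rho_i}{2}\|x-u\|^2\le0,\qquad i=1,\dots,m, \tag{1.3}$$

has a solution. When all $\rho_i$ vanish, this says only that $C\ne\emptyset$.

The difficulty is that the half-spaces $C_n^i$ need not contain $C$, so a projection step can move away from the solution $z$. We show that such a step still does not increase the ratio

$$\frac{\|x-z\|^2}{r^2-\|x-w\|^2}.$$

For $z$ inside the ball, this ratio is an increasing function of the Poincaré distance from $x$ to $z$ [16], although no hyperbolic geometry is needed below.

Some ingredients come from earlier work. For constraints with $\rho_i>0$, (S) resembles the Slater-type conditions used in [12, 13] to bound multipliers. Lemma 2.1 is the usual one-step estimate for weakly convex functions, as in [11]. Lemma 2.3 treats a quadratic term as a new variable, a standard way to expose hidden convexity (cf. [17]). With known $\rho_i$, one could apply a convex method to that reformulation. Iteration (1.1) does not need this information.

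Section 2 collects the lemmas. Section 3 contains the convergence theorems. Section 4 gives examples, including those that prove sharpness.

## 2 Preliminaries

We use the following notation:

- $\to$ and $\rightharpoonup$ stand for strong and weak convergence.
- $B(w,r)$ is the closed ball with center $w$ and radius $r$, and $a^+=\max\{a,0\}$.
- $f(x)=\|x-u\|^2$ and $\Delta=\operatorname{dist}(u,C)$.
- When (S) holds, $B=B(w,r)$ and $h(x)=r^2-\|x-w\|^2$.

We often use the identity

$$\|\lambda a+(1-\lambda)b\|^2=\lambda\|a\|^2+(1-\lambda)\|b\|^2-\lambda(1-\lambda)\|a-b\|^2. \tag{2.1}$$

The following assumption is in force throughout.

**(A)** The set $C$ is nonempty. For each $i$, there is $\rho_i\in\mathbb R$ such that $g_i=c_i+\frac{\rho_i}{2}\|\cdot\|^2$ is a real-valued convex function on $H$, bounded on bounded sets.

Negative values of $\rho_i$ are allowed. By [18, Proposition 7.8], a convex function is bounded on bounded sets if and only if it is Lipschitz on bounded sets, and if and only if its subdifferential is nonempty everywhere and bounded on bounded sets.

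Put $\partial c_i(x)=\partial g_i(x)-\rho_ix$. This set does not depend on the choice of $\rho_i$, and it reduces to the gradient when $c_i$ is differentiable. For $\xi\in\partial c_i(x)$,

$$c_i(v)\ge c_i(x)+\langle\xi,v-x\rangle-\frac{\rho_i}{2}\|v-x\|^2,\qquad v\in H. \tag{2.2}$$

A *step* for $c_i$ from $x$ chooses any $\xi\in\partial c_i(x)$ and projects $x$ onto $\{v:c_i(x)+\langle\xi,v-x\rangle\le0\}$. The result is $x-t\xi$, where $t=0$ if $c_i(x)\le0$ and $t=c_i(x)/\|\xi\|^2$ otherwise. The step is undefined if $c_i(x)>0$ and $\xi=0$.

A *sweep* from $x$ to $y$ is a sequence $x=y_0,y_1,\dots,y_m=y$ in which $y_i$ results from a step for $c_i$ from $y_{i-1}$. We write $d_i=\|y_i-y_{i-1}\|$.

**Lemma 2.1** *Let $\xi\in\partial c_i(x)$, $t\ge0$ and $y=x-t\xi$. Suppose that $\|x-y\|^2\le tc_i(x)$, as is the case for a step. Then*

$$\|y-v\|^2\le(1+\rho_it)\|x-v\|^2-\|x-y\|^2+2tc_i(v),\qquad v\in H.$$

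*Proof* We have $\|y-v\|^2=\|x-v\|^2+2t\langle\xi,v-x\rangle+\|x-y\|^2$. Bound the inner product by (2.2) and use $2tc_i(x)\ge2\|x-y\|^2$. □

The point of the next lemma is that the same factor $A$ appears in both inequalities of (2.3).

**Lemma 2.2** *Assume (S). Every sweep from a point $x\in B$ is well defined and stays in $B$. If $y$ is its endpoint and $\eta=2^{-m}\sum_i d_i^2$, then there is $A>0$ such that*

$$\|y-z\|^2\le A\|x-z\|^2-\eta\quad(z\in C),\qquad h(y)\ge Ah(x)+\eta. \tag{2.3}$$

*Moreover, for a constant $K_0$ independent of the sweep,*

$$\max_i c_i(y)\le K_0\sqrt\eta. \tag{2.4}$$

*Proof* Let $L\ge1$ bound the subgradients and Lipschitz constants of the $c_i$ on $B$. Consider a step for $c_i$ from a point $p\in B$ with $c_i(p)>0$.

If $\rho_i\ge0$, then (2.2) and (S) give

$$c_i(p)+\langle\xi,w-p\rangle\le-\frac{\rho_i}{2}h(p)\le0,$$

so $\xi\ne0$. If $\rho_i<0$, then (2.2) with $v\in C$ gives $0\ge c_i(p)-\|\xi\|^2/(2|\rho_i|)$. Hence $\xi\ne0$ and $t\le1/(2|\rho_i|)$.

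Thus every step $p'=p-t\xi$ from $B$, including one with $t=0$, is defined and satisfies

$$\|p-p'\|^2\le tc_i(p),\qquad a:=1+\rho_it\ge\tfrac12,\qquad c_i(p)\le L\|p-p'\|. \tag{2.5}$$

Apply Lemma 2.1 with $v=z$ and with $v=w$. Since $2tc_i(w)\le-\rho_itr^2$, we obtain

$$\|p'-z\|^2\le a\|p-z\|^2-\|p-p'\|^2,\qquad h(p')\ge ah(p)+\|p-p'\|^2.$$

In particular $p'\in B$. Composing the $m$ steps gives (2.3), with $A$ the product of their factors $a$. Finally,

$$c_i(y)\le c_i(y_{i-1})+L\sum_jd_j\le2L\sum_jd_j\le2L\sqrt{m2^m\eta}.\qquad\square$$

**Lemma 2.3** *Assume (S) and $h(u)+\Delta^2>0$.*

(i) *The point $u$ has exactly one nearest point in $C$.*

(ii) *If $\limsup_k c_i(v^k)\le0$ for all $i$, then $\liminf_k f(v^k)\ge\Delta^2$.*

(iii) *If $c_i(\bar w)\le-\gamma<0$ for all $i$, then $\Delta^2\le f(y)+\gamma^{-1}f(\bar w)\max_i c_i(y)^+$ for all $y\in H$.*

*Proof* The functions $G_i(x,s)=c_i(x)+\frac{\rho_i}{2}(f(x)-s)$ are convex and continuous on $H\times\mathbb R$. Let $Q$ be the convex set on which all of them are nonpositive. Then $x\in C$ if and only if $(x,f(x))\in Q$. By (S), $Q$ contains $(w,s_w)$, where

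$$s_w=f(w)-r^2=-h(u)<\Delta^2.$$

We claim that

$$(x,s)\in Q,\quad f(x)\le s\le\Delta^2\quad\Longrightarrow\quad f(x)=s=\Delta^2. \tag{2.6}$$

Put $(x_\theta,s_\theta)=(1-\theta)(x,s)+\theta(w,s_w)\in Q$. The continuous function $s_\theta-f(x_\theta)$ is nonnegative at $0$ and nonpositive at $1$, so it vanishes at some $\theta\in[0,1]$. There $x_\theta\in C$, and hence $\Delta^2\le(1-\theta)s+\theta s_w$. This forces $\theta=0$ and $s=\Delta^2$, proving (2.6).

Suppose that $\limsup_k c_i(v^k)\le0$ for all $i$ and $f(v^k)\to s\le\Delta^2$. Along a subsequence, $v^k\rightharpoonup x$. Weak lower semicontinuity gives $(x,s)\in Q$ and $f(x)\le s$. By (2.6), $s=\Delta^2$ and $x$ is a nearest point in $C$. This proves (ii). Applied to a minimizing sequence, it also proves existence in (i). The midpoint $x$ of two distinct nearest points would satisfy $(x,\Delta^2)\in Q$ and $f(x)<\Delta^2$, contrary to (2.6).

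For (iii), put $\varepsilon=\max_i c_i(y)^+$ and $\theta=\varepsilon/(\varepsilon+\gamma)$. The point

$$(x,s)=(1-\theta)(y,f(y))+\theta(\bar w,f(\bar w))$$

lies in $Q$ and satisfies $f(x)\le s$. By (2.6), $\Delta^2\le s\le f(y)+\varepsilon f(\bar w)/\gamma$. □

A nonempty closed set $S$ is *$R$-prox-regular*, where $0<R<\infty$, if every $x$ with $\operatorname{dist}(x,S)<R$ has a unique nearest point $y\in S$, and this point satisfies

$$\langle x-y,v-y\rangle\le\frac{\|x-y\|}{2R}\|v-y\|^2,\qquad v\in S. \tag{2.7}$$

See [19] for equivalent definitions. The last lemma follows from standard estimates for such sets and is used only in Theorem 3.6.

**Lemma 2.4** *Let $C$ be $R$-prox-regular, $\Delta<R$, $z=P_Cu$, $p\in C$ and $D=\|p-z\|$. Then*

$$(1-\Delta/R)D^2\le f(p)-\Delta^2. \tag{2.8}$$

*Suppose also that $\|p-u\|\le\beta<2R-\Delta$, and put $\omega=2-(\Delta+\beta)/R$. For each $\theta\in(0,\omega/4]$, there is $v\in C$ with*

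$$\|v-p\|\le2\theta D,\qquad f(v)\le f(p)-\tfrac12\omega\theta D^2.$$

*Proof* Inequality (2.8) follows from (2.7) and $f(p)-\Delta^2=D^2-2\langle u-z,p-z\rangle$.

Put $x=(1-\theta)p+\theta z$ and $d=\operatorname{dist}(x,C)$. Since $\theta\le1/2$ and $D<2R$, we have $d\le\theta D<R$. Let $v=P_Cx$, so that $\|v-p\|\le2\theta D$. Averaging (2.7) over the two test points $p,z$ and using (2.1), we get

$$d^2\le\frac d{2R}\bigl(d^2+\theta(1-\theta)D^2\bigr)\le\frac d{2R}\theta D^2.$$

Thus $d\le\theta D^2/(2R)$. By (2.1) and (2.8), $f(x)\le f(p)-\theta D^2(2-\Delta/R-\theta)$. Since $\|x-u\|\le\beta$,

$$f(v)\le f(x)+2\beta d+d^2\le f(p)-\theta D^2(\omega-2\theta).\qquad\square$$

## 3 Iterative algorithms

We first state iteration (1.1) precisely. It is Algorithm 3.3 of [5], applied to functions satisfying (A).

**Algorithm 3.1** Choose $x^0\in H$. Given $x^n$, perform a sweep from $x^n$, call its endpoint $y^n$, and set

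$$x^{n+1}=\lambda_nu+(1-\lambda_n)y^n.$$

**Theorem 3.2** *Assume (A), (S) and (1.2). In each of the following cases, $u$ has a unique nearest point in $C$, Algorithm 3.1 is well defined for every choice of subgradients, and $x^n\to P_Cu$.*

(a) *$\|u-w\|\le r$ and $\|x^0-w\|\le r$.*

(b) *$\|u-w\|^2<r^2+\Delta^2$, $\|x^0-w\|<r$ and $\sup_n\lambda_n\le\bar\lambda$. Here $\bar\lambda>0$ depends only on the system, $w$, $r$ and $u$.*

*Proof* Write $\eta_n$ for the quantity $\eta$ of Lemma 2.2 in the $n$th sweep. In case (a), that lemma and the convexity of $B$ show that all iterates are defined and lie in $B$. By (2.1) and $h(u)\ge0$, in this case we also have

$$h(x^{n+1})\ge(1-\lambda_n)h(y^n)+\lambda_n(1-\lambda_n)f(y^n). \tag{3.1}$$

First suppose that $u\in C$. Then (b) is contained in (a). Since $f(x^{n+1})=(1-\lambda_n)^2f(y^n)$, inequality (3.1) gives $f(x^1)\le\lambda_0^{-1}h(x^1)$. If $f(x^n)\le\kappa h(x^n)$ for some $\kappa>0$, then $f(y^n)\le\kappa h(y^n)$ by (2.3) with $z=u$. Hence $f(x^{n+1})\le(1-\lambda_n)\kappa h(x^{n+1})$ by (3.1). Therefore

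$$f(x^n)\le\frac{r^2}{\lambda_0}\prod_{j=1}^{n-1}(1-\lambda_j)\to0.$$

From now on let $u\notin C$. In both cases

$$b:=h(u)+\Delta^2>0,$$

so $z=P_Cu$ exists by Lemma 2.3. In case (a), we have $h(x^{n+1})>0$ for all $n\ge0$. Otherwise (3.1) and (2.3) would give $y^n=u$ and $\eta_n=0$, and (2.4) would give $u\in C$. In particular, $r>0$ in both cases.

Next we introduce a modulus for the effect of the anchor. For $\lambda\in(0,1)$, let

$$e(\lambda)=\sup\Bigl[\Delta^2-(1-\lambda)\Bigl(f(y)+\frac\eta\lambda\Bigr)\Bigr]^+, \tag{3.2}$$

where the supremum is over all $y\in B$ and $\eta\ge0$ satisfying (2.4). We claim that

$$e(\lambda)\to0\quad\text{as }\lambda\to0. \tag{3.3}$$

If not, there are $\varepsilon>0$, numbers $t_k\to0$ and pairs $(v^k,\zeta_k)$ satisfying (2.4) with

$$(1-t_k)\bigl(f(v^k)+\zeta_k/t_k\bigr)\le\Delta^2-\varepsilon.$$

Then $\zeta_k\to0$, so $\limsup_k c_i(v^k)\le0$ for all $i$. Also $\limsup_k f(v^k)\le\Delta^2-\varepsilon$. This contradicts Lemma 2.3(ii).

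Now suppose that $h(x^n)>0$, and put

$$V_n=\frac{\|x^n-z\|^2}{h(x^n)}.$$

Fix $\kappa>0$ and set $\kappa'=\max\{\kappa,V_n\}$ and $F(x)=\|x-z\|^2-\kappa'h(x)$. Then $F(x^n)\le0$, so (2.3) gives

$$F(y^n)\le-(1+\kappa')\eta_n.$$

The function $F$ is $(1+\kappa')\|\cdot\|^2$ plus an affine function, and $F(u)=(1+\kappa')\Delta^2-\kappa'b$. By (2.1) and (3.2),

$$\begin{aligned}
F(x^{n+1})&=\lambda_nF(u)+(1-\lambda_n)F(y^n)-(1+\kappa')\lambda_n(1-\lambda_n)f(y^n)\\
&\le\lambda_n\bigl[(1+\kappa')e(\lambda_n)-\kappa'b\bigr].
\end{aligned}$$

Assume that

$$e(\lambda_n)\le\frac{b\kappa}{2(1+\kappa)}. \tag{3.4}$$

The same bound then holds with $\kappa'$ in place of $\kappa$, so $F(x^{n+1})\le-\lambda_n\kappa'b/2<0$. This implies $h(x^{n+1})>0$. Dividing by $h(x^{n+1})\le r^2$, we obtain

$$V_{n+1}\le\Bigl(1-\frac{b}{2r^2}\lambda_n\Bigr)\max\{\kappa,V_n\}. \tag{3.5}$$

In case (b), use (3.3) to choose $\bar\lambda$ with $e(\lambda)\le b/4$ on $(0,\bar\lambda]$. Then (3.4) holds with $\kappa=1$ for all $n$. By induction, all iterates are defined and $h(x^n)>0$.

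Finally, in either case, let $\kappa>0$ be arbitrary. By (3.3), inequality (3.5) holds for all large $n$. Since $\sum\lambda_n=\infty$, some such $n$ has $V_n\le\kappa$, and (3.5) preserves this bound. Thus $V_n\to0$, and $\|x^n-z\|^2\le r^2V_n\to0$. □

For convex $c_i$, take $\rho_i=0$, any $w\in C$ and any sufficiently large $r$. Part (a) then gives Theorems 3.2 and 3.4 of [5]. For $x^0=u$, it applies whenever (1.3) has a solution $w$, with $r=\|u-w\|$.

A strictly feasible point gives a rate. If all $\rho_i>0$ and $r>0$, then $w$ is such a point.

**Corollary 3.3** *Under the assumptions of Theorem 3.2, suppose that $u\notin C$, that some $\bar w$ satisfies $c_i(\bar w)<0$ for all $i$, and that $\lambda_{n+1}^{-1}-\lambda_n^{-1}\to0$. Then $\|x^n-P_Cu\|^2=O(\lambda_n)$.*

*Proof* By Lemma 2.3(iii), every pair in (3.2) satisfies $\Delta^2-f(y)\le K_1\sqrt\eta$ for a fixed $K_1$. Since $K_1\sqrt\eta-\eta/\lambda\le K_1^2\lambda/4$, we have $e(\lambda)\le E\lambda$ with $E=\Delta^2+K_1^2/4$. Thus (3.4) holds with $\kappa=4E\lambda_n/b$ as soon as this number is at most $1$. Since $\lambda_n/\lambda_{n+1}=1+o(\lambda_n)$, inequality (3.5) gives

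$$V_{n+1}/\lambda_{n+1}\le\max\{4E/b,\ V_n/\lambda_n\}$$

for all large $n$. □

When the projections onto the individual sets are available, they can replace the subgradient steps.

**Algorithm 3.4** Choose $x^0\in H$ and set

$$x^{n+1}=\lambda_nu+(1-\lambda_n)P_{C^m}\cdots P_{C^1}x^n.$$

The next result contains Theorem 3.6 of [5].

**Theorem 3.5** *Let $w\in H$, $r\ge0$ and $C=\bigcap_{i=1}^mC^i$. Suppose that each $C^i$ is either a closed convex set containing $w$, or an $R_i$-prox-regular set containing a ball $B(w,\delta_i)$ with $r^2\le\delta_i^2+2\delta_iR_i$. Assume (1.2). Then, in cases (a) and (b) of Theorem 3.2, $u$ has a unique nearest point in $C$, Algorithm 3.4 is well defined, and $x^n\to P_Cu$.*

*Proof* The proof of Theorem 3.2 uses the sweeps only through Lemma 2.2. That lemma follows from (2.5). It therefore suffices to describe the sets by functions satisfying (A) and (S), in such a way that each projection from $p\in B$ has the form $p-t\xi$, with $t\ge0$ and $\xi\in\partial c_i(p)$, and satisfies (2.5).

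For convex $C^i$, take $c_i=\operatorname{dist}(\cdot,C^i)$ and $\rho_i=0$. A step is then the exact projection.

For nonconvex $C^i$, write $R=R_i$ and $Z=\{a:\operatorname{dist}(a,C^i)\ge R\}$. Consider a point $p$ with $d=\operatorname{dist}(p,C^i)\in(0,R)$. Such points exist because $C^i\ne H$. Put

$$p'=P_{C^i}p,\qquad \nu=(p-p')/d,\qquad a_p=p'+R\nu.$$

By (2.7), $a_p\in Z$. By the triangle inequality, $\operatorname{dist}(p,Z)=\|p-a_p\|=R-d$. Define

$$c_i(x)=\frac{R^2-\operatorname{dist}(x,Z)^2}{2R},\qquad\rho_i=\frac1R.$$

Then $g_i(x)=\sup_{a\in Z}(R^2+2\langle x,a\rangle-\|a\|^2)/(2R)$ is convex and bounded on bounded sets. We have $c_i\le0$ on $C^i$, $c_i=R/2$ on $Z$, and $c_i(p)=d-d^2/(2R)>0$ at all remaining points $p$. So $C^i$ is the level set of $c_i$. Since $\operatorname{dist}(w,Z)\ge R+\delta_i$, condition (S) holds.

If $p\in B\setminus C^i$, then $d\le r-\delta_i<R$, so the preceding formulas apply. The supremum defining $g_i(p)$ is attained at $a_p$. Hence

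$$\xi=(a_p-p)/R=(1-d/R)\nu\in\partial c_i(p),$$

and $p'=p-t\xi$ with $t=d/(1-d/R)$. Now $tc_i(p)\ge d^2$, $1+\rho_it\ge1$ and $c_i(p)\le d$, which gives (2.5). For $p\in C^i$, take $t=0$. □

Condition (S) is restrictive for nonlinear equations written as pairs of inequalities. Our last theorem replaces it by regularity assumptions near $C$. In finite dimensions, (E1) and (E2) below hold for continuously differentiable equations whose gradients are linearly independent on $C$.

**Theorem 3.6** *Assume (A). Let $C$ be $R$-prox-regular and $\Delta<R$. Suppose that there are $\sigma,\bar\delta>0$ such that every $x\in B(u,3R)$ with $\operatorname{dist}(x,C)\le\bar\delta$ satisfies:*

(E1) *$\sigma\operatorname{dist}(x,C)\le\max_i c_i(x)^+$.*

(E2) *$\|\xi\|\ge\sigma$ whenever $\rho_i>0$, $c_i(x)>0$ and $\xi\in\partial c_i(x)$.*

*Then for every $\beta\in(\Delta,2R-\Delta)$ there is $\varepsilon>0$ with the following property. If (1.2) holds and*

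$$\|x^0-u\|\le\beta,\qquad\operatorname{dist}(x^0,C)\le\varepsilon,\qquad\sup_n\lambda_n\le\varepsilon,$$

*then Algorithm 3.1 is well defined and $x^n\to P_Cu$.*

*Proof* First we show that a sweep contracts the distance to $C$. Let $L>0$ bound the subgradients and Lipschitz constants on $B(u,3R)$, and put $M=\max_i\rho_i^+/\sigma$. A step from a point $x$ of the region in the statement is defined: use (E2) if $\rho_i>0$, and convexity otherwise. By Lemma 2.1, its endpoint $x'$ and its length $d$ satisfy

$$\|x'-v\|^2\le(1+Md)\|x-v\|^2-d^2,\qquad v\in C. \tag{3.6}$$

Let $x\in B(u,2R)$, let $\delta=\operatorname{dist}(x,C)$ be small, and let $p=P_Cx$. Use (3.6) with $v=p$ and the inequality $Mds^2\le\frac12d^2+\frac12M^2s^4$. Induction shows that the sweep from $x$ stays in the region and that

$$\|y_i-p\|^2+\tfrac12\sum_{j\le i}d_j^2\le\delta^2+2iM^2\delta^4\le2\delta^2.$$

Its length $\ell=\sum_jd_j$ is therefore at most $2\sqrt m\,\delta$. Since $c_i(x)\le L\sum_{j\le i}d_j$, condition (E1) gives $\sigma\delta\le L\ell$. Hence $\sum_jd_j^2\ge\sigma^2\delta^2/(mL^2)$. It follows that there are $q\in(0,1)$ and $\delta_*>0$ such that $\|y_m-p\|\le q\delta$ whenever $\delta\le\delta_*$.

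Write $\delta_n=\operatorname{dist}(x^n,C)$, and let $\ell_n$ be the length of the $n$th sweep. If $x^n\in B(u,2R)$ and $\delta_n\le\delta_*$, then

$$\ell_n\le2\sqrt m\,\delta_n,\qquad\|x^{n+1}-y^n\|\le3R\lambda_n,\qquad\delta_{n+1}\le q\delta_n+3R\lambda_n. \tag{3.7}$$

Next we prove descent over a block of iterations. Fix $\beta<\beta_1<\beta_2<2R-\Delta$ and put $\omega=2-(\Delta+\beta_2)/R$. For small $\tau>0$, set $\varepsilon_\tau=\min\{1,(1-q)/(3R)\}\tau^2$. Suppose that an index $n$ satisfies

$$\|x^n-u\|\le\beta_1,\qquad\delta_n\le\tau^2,\qquad\sup_{j\ge n}\lambda_j\le\varepsilon_\tau. \tag{3.8}$$

Let $n'$ be the first index with $\sum_{j=n}^{n'-1}\lambda_j\ge\tau$. This sum is at most $2\tau$. Below, the constants in $O(\cdot)$ do not depend on $n$, $\tau$ or the iterates.

As long as the iterates in this block stay in $B(u,2R)$, (3.7) gives $\delta_j\le\tau^2$ and $(1-q)\sum_j\delta_j\le\tau^2+6R\tau$. The path through the iterates and all intermediate sweep points thus has length $O(\tau)$. Since $\beta_1<2R$, induction shows that, for small $\tau$, these estimates hold up to $n'$.

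Apply Lemma 2.4 to $p=P_Cx^n$, with $\beta_2$ in place of $\beta$ and $\theta=\omega\tau/16$. It gives $v\in C$ with

$$\|x^n-v\|\le\tau^2+2\theta D,\qquad f(v)\le f(p)-\frac{\omega^2\tau}{32}D^2,$$

where $D=\|p-z\|$ and $z=P_Cu$. The whole path lies within $O(\tau)$ of $v$. By (2.1), (3.6) and $f(x^{j+1})\le(1-\lambda_j)f(y^j)$,

$$\|x^{j+1}-v\|^2\le\|x^j-v\|^2+O(\tau^2)\ell_j+\lambda_j\bigl(f(v)-f(x^{j+1})\bigr).$$

Summing over the block gives

$$\sum_{j=n}^{n'-1}\lambda_j\bigl(f(x^{j+1})-f(v)\bigr)\le4\theta^2D^2+O(\tau^3).$$

Hence some $k=k(n)\in(n,n']$ satisfies $f(x^k)\le f(v)+\omega^2\tau D^2/64+O(\tau^2)$. Since $\|x^n-p\|\le\tau^2$, there is a constant $K$ such that

$$f(x^k)\le f(x^n)-\frac{\omega^2\tau}{64}\|x^n-z\|^2+K\tau^2,\qquad\max_{n\le j\le k}\|x^j-x^n\|\le K\tau. \tag{3.9}$$

Finally we join the blocks. Fix $\beta_0\in(\Delta,\beta]$ and put $\gamma=\omega^2(\beta_0-\Delta)^2/128$. Take $\tau$ so small that also $K\tau\le\gamma$ and $\beta+2K\tau\le\beta_1$.

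If $\|x^n-u\|\ge\beta_0$, then $\|x^n-z\|\ge\beta_0-\Delta$, and (3.9) gives $f(x^k)\le f(x^n)-\gamma\tau$. Otherwise, $\|x^k-u\|\le\beta_0+K\tau$. In both cases $k$ again satisfies (3.8). Iterating $n\mapsto k(n)$ shows that all later iterates are defined and that

$$\begin{aligned}
\sup_{j\ge n}\|x^j-u\|&\le\max\{\|x^n-u\|,\ \beta_0+K\tau\}+K\tau,\\
\limsup_j\|x^j-u\|&\le\beta_0+2K\tau.
\end{aligned} \tag{3.10}$$

Apply this with $n=0$ and $\beta_0=\beta$, and let $\varepsilon=\varepsilon_\tau$. The whole sequence is then defined, lies in $B(u,\beta_1)$ and satisfies (3.7). Thus $\delta_n\to0$.

For every smaller $\tau$, condition (3.8) now holds for all large $n$. So (3.10) applies with $\beta_0$ arbitrarily close to $\Delta$ and $\tau$ arbitrarily small, and $\limsup_n f(x^n)\le\Delta^2$. Applying (2.8) to $P_Cx^n$ and using $\delta_n\to0$, we conclude that $x^n\to z$. □

## 4 Examples

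The first example proves sharpness. The other two illustrate the range of Theorem 3.2.

**Example 4.1** Let $m=1$, $R>0$, $c_1(x)=\frac12(R^2-\|x-a\|^2)$ and $\rho_1=1$. Take a unit vector $\nu$, and let

$$u=a-\alpha\nu,\qquad x^0=a+s_0\nu,\qquad\alpha,s_0>0.$$

A step from $a+s\nu$ leaves the point unchanged if $s\ge R$. If $0<s<R$, it replaces $s$ by $(s^2+R^2)/(2s)\ge R$. Hence, if $\lambda_n\le R/(2(R+\alpha))$ for all $n$, then $x^n=a+s_n\nu$ with $s_n\ge R/2$ for $n\ge1$. The iterates do not converge to $P_Cu=a-\max\{\alpha,R\}\nu$. This has three consequences.

(i) Fix any ball $B=B(w,r)$, and suppose that $u$ or $x^0$ lies outside it. If $u\ne x^0$, choose $a\notin B$ on the open segment between them and put $R^2=\|a-w\|^2-r^2$. Then (S) holds, but convergence to $P_Cu$ fails for suitable weights satisfying (1.2). If $u=x^0$, the same construction with $a=u$ makes the first step undefined and the nearest point nonunique. Thus *the conclusion of Theorem 3.2 holds for all systems satisfying (A) and (S), and all weights satisfying (1.2), if and only if $u,x^0\in B$.*

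(ii) In the construction with $a=u$, we have $\|u-w\|^2=r^2+\Delta^2$. So the strict inequality for $u$ in Theorem 3.2(b) cannot be weakened.

(iii) The set $C$ is $R$-prox-regular and satisfies (E1) and (E2). For $0<\alpha<R$ and $s_0=R$, we have $x^0\in C$ and $\|x^0-u\|=2R-\Delta$. So the threshold in Theorem 3.6 is optimal.

**Example 4.2** Let $C$ be the complement of a union of $m$ open balls with centers $a_i$ and radii $R_i$. Take $c_i(x)=\frac12(R_i^2-\|x-a_i\|^2)$ and $\rho_i=1$. Suppose that the segment $[x^0,u]$ does not meet the convex hull of the centers.

By strict separation, there is $\nu$ with $\langle\nu,p-a_i\rangle>0$ for $p\in\{u,x^0\}$ and all $i$. For $w=k\nu$ and $k$ large,

$$\|w-a_i\|^2-\|w-p\|^2=2k\langle\nu,p-a_i\rangle+\|a_i\|^2-\|p\|^2\ge R_i^2.$$

So (S) holds with $r=\max\{\|w-u\|,\|w-x^0\|\}$. Under (1.2), Algorithm 3.1 converges to the globally nearest point, whatever the radii and however deep $u$ lies in the union.

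**Example 4.3** Let $T$ be a compact linear operator of infinite rank on $\ell^2$, with kernel $N\ne\{0\}$. Take

$$c_1(x)=\|Tx\|^2,\qquad c_2(x)=\tfrac12(1-\|x\|^2),\qquad c_3=-c_2,$$

with $(\rho_1,\rho_2,\rho_3)=(0,1,-1)$. Then $C$ is the unit sphere of $N$. System (1.3) reads

$$x\in N,\qquad\langle x,u\rangle=\tfrac12(1+\|u\|^2).$$

It is solvable exactly when $P_Nu\ne0$, which is exactly when the nearest point is unique. For every such $u$, Algorithm 3.1 with $x^0=u$ and weights (1.2) converges strongly to $z=P_Nu/\|P_Nu\|$.

If $u\notin N$, no Lagrange multipliers exist at $z$, since all constraint gradients there lie in $N$. No local error bound holds either. Indeed, choose unit vectors $\nu_k\perp N$ with $T\nu_k\to0$. For any small $\theta>0$, the constraint violations at $(\cos\theta)z+(\sin\theta)\nu_k$ tend to zero, while the distances to $C$ are at least $\sin\theta$.
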